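# The Price of Two-Dimensional Private Information in Synchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A round of synchronous federated learning ends when its slowest participant finishes. We ask how much longer a round must take when each of $N$ users privately knows his computation time per sample and his communication delay, and bears his own time as a cost. The server must meet a sample quota for each data class. It knows the users' class frequencies and may pay any rewards. We determine the worst-case slowdown up to absolute constants, for every $N$ and every bound $\kappa$ on class imbalance, with no limit on the number of classes. If types are independent with known finite distributions, the slowdown in expected round time is $\Theta(\min\{\sqrt N,\ln(N\kappa)\})$. Without a known distribution it is $\Theta(\min\{N,\ln(N\kappa)\})$, even for randomized mechanisms. For IID data both slowdowns equal $(1+o(1))\ln N$, whereas either private parameter alone causes no slowdown. We also prove an $\Omega(N/\ln N)$ lower bound for randomized truthful scheduling of unrelated machines that have only two private parameters each.**

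***Index Terms*— Federated learning, incentive mechanism, multi-dimensional private information, non-IID data, truthful scheduling.**

## I. Introduction

### A. Background and Motivations

A federated learning server wants short training rounds, but it does not know how quickly its users compute or communicate. Ding, Fang, and Huang [1] studied contracts for users with a private training cost and a private delay. They ranked users by a single score and compared several levels of server knowledge. They left open the case in which the data are non-IID and the server knows only the distribution of types.

In their model, delay determines whether a user can meet a deadline, but waiting imposes no private cost on him. In practice, a device that spends longer uploading is also occupied for longer. We study the model in which computation and communication both lengthen the round and both cost the user.

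The two parameters then conflict. A user who computes quickly must receive an information rent, since he could otherwise claim to be slow. That rent also attracts a user who computes quickly but has a very long delay, and one such participant holds up everyone. This raises three questions:

- *How much training speed is lost to the second private parameter, whatever the server pays?*
- *How does this loss grow when the data are non-IID?*
- *How much of it can be recovered by knowing the type distribution?*

### B. Contributions

We define the *price* as the worst-case ratio between the best truthful round time and the complete information round time. Table I gives its value.

**TABLE I. Price of private information**

| Server's knowledge | IID data | Non-IID degree at most $\kappa$ | Unrestricted data |
|---|---|---|---|
| One of the two parameters | $1$ | $1$ | $1$ |
| Independent type distributions | $(1+o(1))\ln N$ | $\Theta(\min\{\sqrt N,\ln(N\kappa)\})$ | $\Theta(\sqrt N)$ |
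| No distribution | $(1+o(1))\ln N$ | $\Theta(\min\{N,\ln(N\kappa)\})$ | $\Theta(N)$ |

- *A contract with logarithmic price.* We give an explicit deterministic contract that needs no distribution. For IID data, no randomized or Bayesian mechanism improves its leading constant (Theorems 1 and 2).
- *A square-root law under strongly incomplete information.* With known independent distributions, the price for unrestricted non-IID data is $\Theta(\sqrt N)$. The mechanism pays the rents of delayed users through rare assignments, and arranges for these assignments to coincide (Theorem 3).
- *A linear barrier with two parameters.* Without a distribution, the factor $N$ of the VCG mechanism is optimal up to a constant for unrestricted data (Theorem 4). A nearly linear bound also holds on a two-parameter family of classical unrelated machines (Theorem 5).

Our objective is round time, not the sum of accuracy loss and payment used in [1]. The non-IID lower bounds use exponentially many classes, and the price is polynomial in $N$ only when $\ln\kappa$ is.

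### C. Related Work

Contract designs for federated learning, such as [1] and [2], optimize a particular menu problem. We bound the performance of all truthful mechanisms.

The closest theory is truthful makespan minimization, introduced by Nisan and Ronen [3]. With one private speed per machine, the optimum can be implemented [4]. With all processing times private, the best deterministic ratio is $N$ [5], and randomized mechanisms have ratio at least $(N+1)/2$ [6], [7]. Restricted domains have also been studied, including two-valued times [8] and single-bit types [9]. To our knowledge, Theorem 5 is the first polynomial lower bound for unrelated machines with a constant number of private parameters.

For Bayesian scheduling, [10] gives guarantees under distributional assumptions, and [11] approximates the best truthful mechanism. Mu'alem [12] proves an asymptotic lower bound of $4/3$ for unrelated machines. Our quota model is not a special case of that problem, so Theorem 3 does not improve her bound. It does give a tight polynomial Bayesian gap for a makespan objective, and we know of no earlier one.

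Logarithmic losses also arise in envy-free scheduling [13], [14]. We use Myerson's payment rule [15], Rochet's cycle inequalities [16], and the fact that Bayesian incentives depend only on interim outcomes, as in [17]. The task distribution in Section V follows Houthakker's idea of aggregating Pareto input requirements [18].

## II. System Model

### A. Federated Learning Process

There are $N\ge2$ users and finitely many data classes. A public fraction $p_{ij}$ of user $i$'s data belongs to class $j$, and each class is held by at least two users. In a round, user $i$ trains on $s_i$ randomly drawn samples, where $s_i$ is treated as a real number. The server needs at least $b_j>0$ expected samples from class $j$.

User $i$ alone would fill quota $j$ with $b_j/p_{ij}$ samples. Let $\underline s_i$ and $\bar s_i$ be the smallest and largest of these numbers over the classes he holds. Work beyond $\bar s_i$ helps no quota and is not allowed. Thus an allocation is *feasible* if
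$$\sum_i p_{ij}s_i\ge b_j\ \text{ for all } j,\qquad 0\le s_i\le\bar s_i\ \text{ for all } i.$$
Truncating each $s_i$ at $\bar s_i$ preserves every satisfied quota.

*Definition 1 (Non-IID Degree):* The non-IID degree is $\max_i\bar s_i/\underline s_i$.

For IID data, $p_{ij}=p_j$ and $b_j=Bp_j$. The degree is then $1$, and the quotas reduce to $\sum_i s_i\ge B$.

### B. Users' Types and Payoff

User $i$ has a private type $\pi_i=(\theta_i,t_i)$, where $\theta_i>0$ is his time per sample and $t_i\ge0$ is his communication delay. He is occupied for
$$C_i(s_i)=\theta_is_i+t_i\mathbf 1\{s_i>0\}.$$
He is risk neutral, and his payoff from reward $r_i$ is $r_i-C_i(s_i)$.

### C. Contract Formulation

A mechanism maps reported types measurably to rewards and an allocation. It may randomize, but the allocation must always be feasible.

*Definition 2 (Incentive Compatibility):* A mechanism is *truthful* if an honest report maximizes each user's expected payoff for all reports of the others. It is *Bayesian incentive compatible* (BIC) if this holds on average over the others' honest reports.

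A mechanism is *individually rational* (IR) if an honest user's realized payoff is never negative. None of our lower bounds requires IR.

### D. Server's Cost

The server's cost is the round time $t_{\max}=\max_iC_i(s_i)$. For a given number of rounds, training time is proportional to it. Let $\mathrm{OPT}$ be its minimum under complete information. Let $T_i\ge\mathrm{OPT}$ be the minimum without user $i$, which is finite.

We consider two information scenarios.

1. *Strongly incomplete information.* Types are independent, with known distributions of finite support. The server minimizes $\mathbb E[t_{\max}]/\mathbb E[\mathrm{OPT}]$ over BIC mechanisms.
2. *Prior-free information.* The server minimizes $\sup_\pi\mathbb E[t_{\max}\mid\pi]/\mathrm{OPT}(\pi)$ over truthful mechanisms.

Let $\Gamma_{\rm B}(N,\kappa)$ and $\Gamma_{\rm F}(N,\kappa)$ be the respective suprema of these values over instances of degree at most $\kappa$. Clearly $1\le\Gamma_{\rm B}\le\Gamma_{\rm F}$. The VCG mechanism minimizes $\sum_iC_i$, is truthful and IR, and gives $\Gamma_{\rm F}\le N$.

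The weakly incomplete scenario of [1], in which the number of users of each type is known, is easy for general mechanisms. Any unilateral lie contradicts the counts, so the optimum can be sustained in equilibrium, as in [19].

## III. Contract Design for Users With IID Data

We start with two positive results that hold for all data. We then show that the second is asymptotically optimal for IID data.

### A. One-Dimensional Benchmark

*Proposition 1: If all delays are public, or all times per sample are public, a deterministic truthful mechanism achieves $t_{\max}=\mathrm{OPT}$.*

The proof, in Appendix A, is the monotonicity argument of [4] adapted to quotas.

### B. A Contract With Logarithmic Price

Let $G_i(z)$ be the least time in which the other users can complete the quotas when user $i$ supplies $z$. This function is nonincreasing, has $G_i(0)=T_i$, and does not depend on user $i$'s report.

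Fix $\varepsilon\in(0,1/2]$, and put $c=1/(1-\varepsilon)$ and $z_i=\varepsilon\underline s_i/N$. User $i$ may decline, or choose any $s\in[z_i,\bar s_i]$ for the reward
$$r_i(s)=c\left(T_i+\int_{z_i}^s\frac{G_i(y/c)}{y}\,dy\right).\tag{1}$$

*Theorem 1: For data of degree at most $\kappa$, giving each user his preferred choice from (1) is feasible, truthful, and IR, and*
$$t_{\max}\le c^2\bigl(1+\ln(N\kappa/\varepsilon)\bigr)\,\mathrm{OPT}.$$

The proof is in Appendix B. For large $N\kappa$, taking $\varepsilon=1/\ln(N\kappa)$ gives the ratio $\ln(N\kappa)+\ln\ln(N\kappa)+O(1)$.

### C. The Matching Lower Bound

Our lower bounds use the following types. For $\rho\in(1,2]$, a *ladder* consists of

- *prompt* types $(\rho^k,0)$ for $k=1,\dots,R$;
- *late* types $(1,\ell_m)$ for $m=1,\dots,M$, where $\ell_m=\rho^{m-1}\ell_1$ and $\ell_M\ge\rho^R\max_i\bar s_i$.

For a given user, let $S_k$ be his expected data size as prompt type $k$. Let $X_m$ be his probability of working as late type $m$.

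*Lemma 1: Incentive compatibility on a ladder implies*
$$\Bigl(1-\frac1\rho\Bigr)\sum_{k=1}^R\rho^kS_k\le\ell_1+(\rho-1)\sum_{m<M}\ell_mX_m.\tag{2}$$
*This holds for interim expectations under BIC, and for each fixed report of the others under truthfulness.*

The left side is a rent owed to fast users. The inequality says that if this rent is large, some late types must work. The next lemma converts their participation into round time.

*Lemma 2: Suppose types are i.i.d. on a ladder, with full support, and each late type has probability $\lambda/N$. Let $\bar S_k$ be the average of $S_k$ over users. Every BIC mechanism with $W=\mathbb E[t_{\max}]$ satisfies*
$$\Bigl(1-\frac1\rho\Bigr)\sum_k\rho^k\bar S_k\le\ell_1+\rho\Bigl(\rho+\frac1\lambda\Bigr)W+\ell_Me^{-(\rho-1)^2\lambda/3}.\tag{3}$$

*Theorem 2: For IID data, the price is $(1+o(1))\ln N$ in both information scenarios.*

The proofs are in Appendices C and D. For IID data, therefore, knowing the distribution does not improve the leading term of the worst-case price.

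## IV. Contract Design for Users With Non-IID Data

### A. A Family of Hard Instances

Fix an integer $R\ge1$ and a number $\Lambda\le NR$. Create one class for each vector $k\in\{1,\dots,R\}^N$ with $|k|:=\sum_ik_i\ge\Lambda$, and give it the quota
$$\sum_i2^{k_i}s_i\ge N.\tag{4}$$
By symmetry, dividing all these constraints by one constant turns the coefficients into class frequencies. The degree is at most $2^R$, and $\bar s_i\le N$.

We use a ladder with $\rho=2$, and take the least $M$ with $\ell_M\ge N2^R$. The *level vector* $k$ of a profile records the index of each prompt user and has $k_i=R$ for each late user.

*Lemma 3: Consider a profile with level vector $k$ and $n\ge1$ prompt users.*

*(a) $\mathrm{OPT}\le(N/n)\,2^{(|k|-\Lambda)^+/n}$.*

*(b) If $|k|\ge\Lambda$ and no late user works, then $\sum_{i\ \mathrm{prompt}}\theta_is_i\ge N$.*

The proof is in Appendix E. When $|k|$ is slightly above $\Lambda$ and about half the users are prompt, constant time suffices. A typical prompt user must then work for constant time at each of $R$ possible speeds, which creates a rent of order $R$.

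### B. Strongly Incomplete Information Scenario

*Theorem 3: For all $N\ge2$ and $\kappa\ge1$,*
$$\Gamma_{\rm B}(N,\kappa)=\Theta\bigl(\min\{\sqrt N,\ln(N\kappa)\}\bigr),$$
*with absolute constants. The lower bound holds with i.i.d. types. The upper bound is attained by IR mechanisms.*

The lower bound is proved in Appendix E and the upper bound in Appendix G. The $O(\sqrt N)$ mechanism has three steps. The first limits each rent to $O(NT_i)$, whatever the value of $\kappa$.

*Lemma 4: Fix finite type sets, and let $\theta_{\max}$ be the largest time per sample in them. There is a feasible allocation rule $s^\circ$ with the following property. For each $i$ and $\pi_{-i}$, there is a nonincreasing, left-continuous step function $d:(0,\infty)\to[0,\bar s_i]$, positive exactly on $(0,\theta_{\max}]$, such that:*

*(a) for each type $(\theta,t)$ of user $i$, we have $s_i^\circ\le d(\theta)$ and $\theta d(\theta)\le2\,\mathrm{OPT}$, and $s_i^\circ=0$ if $t>2T_i$;*

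*(b) $\theta d(\theta)\le2T_i$ for all $\theta>0$, and $\int_0^\infty d\le9NT_i$;*

*(c) $d$ depends on $\pi_{-i}$ only through $T_i$ and the identities and types of the users with delay at most $2T_i$.*

The second step offers nearly the same rent through a lottery, which assigns a very large task with very small probability. Users with long delays prefer the lottery, because they rarely have to communicate.

The third step correlates the lotteries, so that many rare assignments fall in the same round. The server then waits only once for all of them. The following lemma does this without changing any user's interim outcome.

*Lemma 5: Let $\pi_1,\dots,\pi_n$ be independent, with $n\le J^2$. Let $\eta>0$, and suppose $0\le f_i(\pi_i)\le J\eta$ and $\mathbb Ef_i\le\eta$. Put $\gamma=2\max\{1,16(n^2/J)^{1/3}\}$. There is a function $\varphi(\pi_1,\dots,\pi_n)\ge0$ with*
$$\mathbb E[\varphi\mid\pi_i]\ge f_i(\pi_i)\ \text{ for all } i,\qquad\mathbb E\varphi\le\gamma\eta,\qquad\varphi\le\gamma\eta(1+J)e^{J/6}.$$

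Lemmas 4 and 5 are proved in Appendix F. The function $\varphi$ will be the probability of a shared long round. When $J$ is about $\sqrt n$, its mean is $O(\sqrt n\,\eta)$, whereas separate lotteries could need $n\eta$.

### C. Prior-Free Information Scenario

*Theorem 4: For all $N\ge2$ and $\kappa\ge1$,*
$$\Gamma_{\rm F}(N,\kappa)=\Theta\bigl(\min\{N,\ln(N\kappa)\}\bigr),$$
*with absolute constants. The upper bound is attained by deterministic IR mechanisms.*

The proof is in Appendix H. Thus the better of contract (1) and VCG is optimal up to a constant, even among randomized mechanisms. The two scenarios have prices of different orders exactly when $\ln\kappa$ grows faster than $\sqrt N$.

## V. Extension to Unrelated Machines

A nearly linear barrier remains when there is no fixed delay and costs are additive over tasks. Suppose each data shard $j$ must be assigned to one user. User $i$ either processes it locally in time $\theta_ia_{ij}$ or offloads it in time $t_iv_j$, whichever is faster. The numbers $a_{ij}$ and $v_j$ are public. This is a two-parameter subdomain of the problem in [3].

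*Theorem 5: For every sufficiently large $N$, there is a finite set of tasks with processing times $\min\{\theta_ia_{ij},t_iv_j\}$ on which every truthful mechanism, including randomized ones, has worst-case makespan ratio at least $N/(220\ln N)$.*

The proof is in Appendix I. VCG has ratio $N$, so a logarithmic gap remains for this domain.

## VI. Conclusion

When users bear their own time as a cost, computation speed and communication delay can each be elicited without slowing training, but they cannot be elicited together without a loss. We determined the worst-case order of this loss for every non-IID degree, with and without a known type distribution.

Several questions remain. We have not determined how the price depends on the number of classes, and we have not optimized payments. The $O(\sqrt N)$ mechanism controls only expected round time, and we make no claim that it is computationally efficient.

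## Appendix A: Proof of Proposition 1

Assign $s_i=\min\{\bar s_i,(\mathrm{OPT}-t_i)^+/\theta_i\}$. This dominates every optimal allocation, so it is feasible and has round time $\mathrm{OPT}$.

Suppose delays are public, and raise $\theta_i$ to $\theta_i'$. If the optimum is unchanged, $s_i$ does not increase. If it rises to $\mathrm{OPT}'$, evaluating the old allocation gives $\mathrm{OPT}'\le t_i+\theta_i's_i$, so again $s_i$ does not increase. Myerson's payment rule makes this monotone allocation truthful.

Suppose instead that times per sample are public. If $t_i\ge\mathrm{OPT}$, no optimal allocation uses user $i$, so $\mathrm{OPT}=T_i$. Hence he works exactly when he reports $t_i<T_i$. Paying $\theta_is_i+T_i$ in that case is truthful. ∎

## Appendix B: Proof of Theorem 1

A user's menu does not depend on his report, and he may decline. This gives truthfulness and IR.

Fix an optimal allocation $s^*$. Call user $i$ *small* if $s_i^*<z_i$, and *large* otherwise. Small users supply at most $\varepsilon b_j$ of quota $j$ in total. Therefore the allocation $\hat s$ that gives $0$ to small users and $\min\{cs_i^*,\bar s_i\}$ to large users is feasible, with round time at most $c\,\mathrm{OPT}$.

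Let $i$ be large. He participates, since $r_i(z_i)=cT_i>C_i(z_i)$. For $z<s_i^*$ we have $C_i(z)<\mathrm{OPT}$, so optimality forces $G_i(z)\ge\mathrm{OPT}$. Thus for $y<cs_i^*$, his marginal reward is at least $c\,\mathrm{OPT}/y>\theta_i$. He chooses at least $\hat s_i$, which proves feasibility.

For $y>cs_i^*$, his marginal reward is at most $c\,\mathrm{OPT}/y$. His choice therefore satisfies $\theta_is_i\le c\,\mathrm{OPT}$. Since $t_i\le\mathrm{OPT}$, his time is at most $(1+c)\mathrm{OPT}$, which is within the stated bound.

If $i$ is small, $\hat s$ shows that $T_i\le c\,\mathrm{OPT}$. His time is at most his reward, which is at most $cT_i(1+\ln(N\kappa/\varepsilon))$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $U_k$ and $U'_m$ be the expected payoffs of the prompt and late types. Incentive compatibility gives
$$U_{k-1}\ge U_k+(\rho^k-\rho^{k-1})S_k\quad(2\le k\le R),$$
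$$U_1'\ge U_1+(\rho-1)S_1-\ell_1,$$
$$U'_{m+1}\ge U'_m-(\rho-1)\ell_mX_m\quad(m<M).$$
Also $U_R\ge U'_M$, because every allowed data size costs prompt type $R$ no more than it costs late type $M$. Adding these inequalities gives (2). ∎

*Lemma 2.* Put $K=\lceil\rho\lambda\rceil$, and let $K_m$ count the users of late type $m$. The expected number of them who work is $\lambda\bar X_m$, where $\bar X_m$ is the average over users. Hence
$$\lambda\bar X_m\le K\Pr[t_{\max}\ge\ell_m]+\mathbb E[K_m\mathbf 1\{K_m>K\}].$$
The last term equals $\lambda\Pr[\mathrm{Bin}(N-1,\lambda/N)\ge K]$. By Chernoff's bound, it is at most $\lambda e^{-(\rho-1)^2\lambda/3}$.

Average (2) over users and substitute this bound. Then use $(\rho-1)\sum_{\ell_m\le y}\ell_m\le\rho y$ and $(\rho-1)\sum_{m<M}\ell_m\le\ell_M$. ∎

## Appendix D: Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, fix $\delta\in(0,1/2)$ and let $N\to\infty$. Take
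$$B=1,\quad\rho=1+\delta,\quad R=\lfloor(1-\delta)\log_\rho N\rfloor,\quad\ell_1=1/N,\quad\lambda=N^{\delta/2}.$$
Take the least $M$ with $\ell_M\ge\rho^R$, so $M=O(\ln N)$. Each late type has probability $\lambda/N$. Prompt type $k$ has probability $a\rho^k$, where $a=\Theta(N^{\delta-1})$ normalizes the distribution. Put $T=1/(NaR)=\Theta(N^{-\delta}/\ln N)$.

The total prompt speed $V=\sum_{i\ \mathrm{prompt}}1/\theta_i$ is a sum of independent variables in $[0,1]$, with mean $1/T$. We have $\mathrm{OPT}\le\min\{1/V,3N\}$. Chernoff's bound gives
$$\mathbb E[\mathrm{OPT}]\le(1+o(1))\,T/(1-\delta).$$

Suppose a BIC mechanism has $W\le T\ln N$. Each late user supplies at most $\min\{t_{\max},1\}$. There are at most $2M\lambda$ late users, except with superpolynomially small probability. Their expected supply is thus at most $2M\lambda W+o(1)=o(1)$.

Feasibility now gives $Na\sum_k\rho^k\bar S_k\ge1-o(1)$. Since $\ln\rho\le\delta$, the left side of (3) is at least
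$$(1-o(1))\frac\delta\rho RT\ge\Bigl(\frac{1-\delta}\rho-o(1)\Bigr)T\ln N.$$
The right side is at most $(\rho^2+o(1))W+o(T)$. So every BIC mechanism satisfies
$$\frac W{\mathbb E[\mathrm{OPT}]}\ge\Bigl(\frac{(1-\delta)^2}{\rho^3}-o(1)\Bigr)\ln N.$$
Let $\delta\to0$. ∎

## Appendix E: Proofs of Lemma 3 and the Lower Bound in Theorem 3

*Lemma 3.* Part (b) is the quota of class $k$. For (a), let $A$ be the set of prompt users. Assign $s_i=y2^{-k_i}$ on $A$ and zero elsewhere. For any class $k'$, we have $k_i'\le k_i$ outside $A$, so $\sum_{i\in A}(k_i'-k_i)\ge\Lambda-|k|$. The AM–GM inequality gives
$$\sum_i2^{k_i'}s_i\ge yn\,2^{(\Lambda-|k|)/n}.$$
This is at least $N$ when $y$ is the stated bound. Truncate at $\bar s_i$ if necessary. ∎

*Lower bound.* We may assume that $N$ is large. By Theorem 2, it suffices to prove a price of $\Omega(R)$ on (4) for every integer $1\le R\le\sqrt N/4$.

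Take $\ell_1=R/4$. Give each prompt type probability $1/(2R)$ and each late type probability $1/(2M)$. Set $\Lambda=\mathbb E|k|-N$ and $\Delta=(|k|-\mathbb E|k|)/N$.

If at least $N/4$ users are prompt, Lemma 3(a) gives $\mathrm{OPT}\le64(1+16^\Delta)$. By Hoeffding's lemma,
$$\mathbb E\,16^\Delta\le\exp\bigl((\ln16)^2R^2/(8N)\bigr)\le e.$$
Fewer than $N/4$ users are prompt with probability at most $e^{-N/8}$. Any one user can fill all quotas, so $\mathrm{OPT}\le3N2^R$ always. Hence $\mathbb E[\mathrm{OPT}]=O(1)$.

Suppose $W\le R/16$. By Markov's inequality, some late user works with probability at most $1/4$. By Hoeffding's inequality, $\Pr[|k|<\Lambda]\le e^{-2N/R^2}<1/4$. Lemma 3(b) gives
$$\frac N{2R}\sum_k2^k\bar S_k\ge\frac N2,$$
so the left side of (3) is at least $R/2$.

Moreover, $M\le R+\log_2N+4\le\sqrt N/3$, so $\lambda=N/(2M)\ge3\sqrt N/2$. Inequality (3) yields
$$R/2\le R/4+6W+2N\,2^{\sqrt N/4}e^{-\sqrt N/2}.$$
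Thus $W\ge R/24-o(1)$, uniformly in $R$. ∎

## Appendix F: Proofs of Lemmas 4 and 5

*Lemma 4.* For $\tau\in\{2^h:h\in\mathbb Z\}$, define
$$V_\tau=\min\Bigl\{\max_k\theta_ks_k+\frac1N\sum_k\theta_ks_k:\ s\text{ feasible},\ s_k=0\text{ if }t_k>\tau\Bigr\},$$
with $\min\emptyset=\infty$. These values are bounded away from zero, and $V_\tau\le2\tau$ whenever $\tau\ge\mathrm{OPT}$. So there is a least $\tau$ with $V_\tau\le2\tau$, and it is below $2\,\mathrm{OPT}$. Let $s^\circ$ be a minimizer for this $\tau$.

Fix $i$ and $\pi_{-i}$. Write $V_\tau(\theta)$ for the value when user $i$ has type $(\theta,0)$. The problem is the same for any delay $t_i\le\tau$.

Call $(\theta',z)$ a *$\tau$-pair* if $\theta'$ occurs in his type set, $V_\tau(\theta')\le2\tau$, and some minimizer gives him $z$. Let $d_\tau(\theta)$ be the supremum of $z$ over $\tau$-pairs with $\theta'\ge\theta$, or zero if there are none.

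Choose a constant $\zeta\in(0,\min_k\bar s_k]$ such that $\zeta\theta_{\max}\le\mathrm{OPT}$ on all of the finitely many profiles. Define
$$d(\theta)=\max\Bigl\{\zeta\mathbf 1\{\theta\le\theta_{\max}\},\ \sup_{\tau<2T_i}d_\tau(\theta)\Bigr\}.$$
This function has the required form. Property (c) and the claims about $s^\circ$ follow from the construction.

Next, let $O_\theta$ be the optimum when user $i$ has type $(\theta,0)$. Take a $\tau$-pair with $\theta'\ge\theta$.

- If $\tau<O_\theta$, then $\theta z\le2\tau<2O_\theta$.
- If $\tau\ge O_\theta$, an allocation attaining $O_\theta$ is admissible for $V_\tau(\theta')$. Hence $\theta'z\le V_\tau(\theta')\le2(\theta'/\theta)O_\theta$.

In both cases $\theta z\le2O_\theta$. Since $O_\theta\le\mathrm{OPT}((\theta,t),\pi_{-i})\le T_i$ for every $t$, both pointwise bounds follow.

Finally, evaluating a minimizer for $\theta'$ at $\theta<\theta'$ gives
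$$(\theta'-\theta)z\le N\bigl(V_\tau(\theta')-V_\tau(\theta)\bigr).$$
Apply this to each maximal interval on which $d_\tau$ is a positive constant, with $\theta'$ its right endpoint. Taking suprema over $z$ and summing gives $\int d_\tau\le2N\tau$. Summing over $\tau<2T_i$ gives $\int d\le8NT_i+T_i\le9NT_i$. ∎

*Lemma 5.* Put $\beta=2/\gamma\le1$ and $h_i=1+\beta(f_i-\mathbb Ef_i)/\eta$. Then
$$\mathbb Eh_i=1,\qquad\beta f_i/\eta\le h_i\le1+\beta J,\qquad\mathbb E(h_i-1)^+\le\beta.$$
Define
$$\varphi=\gamma\eta\min\Bigl\{\prod_kh_k,\ (1+J)e^{J/6}\Bigr\}.$$
The two upper bounds are immediate.

Using $\ln(1+x)\le\sqrt x$, we obtain
$$\mathbb E[h_k\ln^+h_k]\le\bigl(1+\ln(1+\beta J)\bigr)\mathbb E(h_k-1)^+\le\beta+\beta^{3/2}J^{1/2}.$$
Since $\beta\le(J/n^2)^{1/3}/16$ and $n\le J^2$, these terms sum to at most $J/16+J/64<J/12$.

Fix $i$, and reweight the law of the other types by the density $H=\prod_{k\ne i}h_k$. Under the new law, $\ln^+H$ has mean below $J/12$. By Markov's inequality, $H\le e^{J/6}$ with probability at least $1/2$ under that law. Therefore
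$$\mathbb E[\varphi\mid\pi_i]\ge\gamma\eta h_i\,\mathbb E\bigl[H\mathbf 1\{H\le e^{J/6}\}\bigr]\ge\eta h_i/\beta\ge f_i.\qquad∎$$

## Appendix G: Proof of the Upper Bound in Theorem 3

Theorem 1 gives $O(\ln(N\kappa))$, so it remains to prove $O(\sqrt N)$. For bounded $N$, use VCG. Otherwise let $J_0=\lceil\sqrt N\rceil$, and let $J$ range over the numbers $J_0,2J_0,4J_0,\dots$ that are at most $N$.

**Step 1: Choosing lottery rewards.** Fix $T>0$ and $J$. Among the $J$ numbers $P=2^hT$ with $J<h\le2J$, call $P$ *good* for user $i$ if
$$\mathbb E\Bigl[\sqrt{t_i/P}\;\mathbf 1\{t_i\le P\}\ \Big|\ t_i>2T\Bigr]\le7/J.\tag{5}$$
If the conditioning event is impossible, call every $P$ good. The left sides sum to at most $\sum_{r\ge0}2^{-r/2}<3.5$. So at least half the candidates are good for each user.

Repeatedly choose a number that is good for at least half the remaining users, and make those users a group. There are at most $1+\log_2N$ groups, and the $g$th has at most $2^{1-g}N$ members. This assigns each user a good reward $P_J$, shared by his group. The assignment depends only on $T$, $J$, and the distributions.

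**Step 2: A truthful menu.** Fix $i$ and $\pi_{-i}$. Use Step 1 with $T=T_i$, and measure time and rewards in units of $T$. Take $d$ from Lemma 4, and put $u(\theta)=\int_\theta^\infty d$.

For each $x\in(0,\theta_{\max}]$, the menu contains a *sure item* with size $d(x)$ and reward $xd(x)+u(x)+2$. Since $d$ is nonincreasing, $x=\theta$ is a best sure item for type $(\theta,t)$. It gives payoff $u(\theta)+2-t$.

To construct the lottery, represent each drop of $d$ by an interval: a drop of size $z$ at $x$ gets length $xz$. Place these intervals consecutively in increasing order of $x$, and let $\vartheta(w)=x$ on the corresponding interval. Then
$$u(\theta)=\int_0^{u(0)}\bigl(1-\theta/\vartheta(w)\bigr)^+dw,\qquad u(0)\le9N.$$
For every $x>0$,
$$\bigl|\{w:x\le\vartheta(w)<2x\}\bigr|\le2xd(x)\le4.\tag{6}$$
Also $|\{w:\vartheta(w)<1/\bar s_i\}|\le1$, since $d\le\bar s_i$. Thus $\vartheta(w)<2^{2J}/\bar s_i$ only on an initial interval of length at most $1+8J$.

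On the block $I_J=(9J,18J]\cap(0,u(0)]$, the size $P_J/\vartheta(w)$ is therefore at most $\bar s_i$. The blocks cover all of $(0,u(0)]$ beyond $9J_0$.

The *lottery* draws $w\in I_J$ with density $1/P_J$, for each $J$, and otherwise makes no offer. The probability of an offer is at most $\sum_J9J2^{-J}\le1/2$. A draw offers size $P_J/\vartheta(w)$ for reward $P_J$. The user accepts when his time
$$Y(w)=t+\theta P_J/\vartheta(w)$$
is at most $P_J$. His expected payoff is
$$v(\theta,t)=\sum_J\int_{I_J}\Bigl(1-\frac t{P_J}-\frac\theta{\vartheta(w)}\Bigr)^+dw,$$
and hence
$$u(\theta)-9J_0-t/2\le v(\theta,t)\le u(\theta).\tag{7}$$

Give each reported type the better of its sure item and the lottery, breaking ties toward the sure item. The menu does not depend on the user's own report, so this mechanism is truthful. It is also IR.

By (7), every user with $t_i\le2T_i$ takes his sure item. Lemma 4(a) then shows that the sure items alone are feasible.

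Again by (7), anyone taking a sure item has $t_i\le(18J_0+4)T_i$. Either $t_i\le\mathrm{OPT}$ or $T_i=\mathrm{OPT}$. With Lemma 4(a), every sure item therefore finishes within
$$(18J_0+6)\,\mathrm{OPT}.\tag{8}$$

**Step 3: Correlating the lotteries.** Let $Z=\{i:t_i>2\,\mathrm{OPT}\}$. Only users in $Z$ take lotteries. Partition the profiles into *cells* according to $Z$ and the types outside $Z$.

No optimal allocation uses a member of $Z$, so $\mathrm{OPT}$ has a constant value $T$ on each cell. Replacing types in $Z$ by any types with delay above $2T$ keeps the profile in the cell. Conditional on the cell, the types in $Z$ are thus independent, with the laws used in (5). Each $i\in Z$ has $T_i=T$, and Lemma 4(c) shows that his menu is constant on the cell.

Fix a cell and normalize $T=1$. We have $\sqrt{Y/P_J}\le\sqrt{t/P_J}+\sqrt{\theta/\vartheta}$, and $Y\le P_J$ implies $t\le P_J$ and $\theta\le\vartheta$. So (5) and (6) give, for each $i\in Z$,
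$$\mathbb E\int_{I_J}\mathbf 1\{Y\le P_J\}\sqrt{Y/P_J}\,dw\le9J\cdot\frac7J+4\sum_{r\ge0}2^{-r/2}\le77.\tag{9}$$

Put $r^*=\lceil\log_2J\rceil$. Divide the accepted offers into bands. For $0\le r<r^*$, band $r$ has $2^{-r-1}<Y/P_J\le2^{-r}$. Band $r^*$ has $Y/P_J\le2^{-r^*}$.

For a fixed block and band, let $f_i(\pi_i)$ be the probability that user $i$ accepts such an offer. It is zero if he takes a sure item. Define
$$\eta_r=110\cdot2^{r/2}/P_J\quad(r<r^*),\qquad\eta_{r^*}=9J/P_J.$$
Then $f_i\le9J/P_J\le J\eta_r$, and (9) gives $\mathbb Ef_i\le\eta_r$. Moreover,
$$\sum_r\eta_r2^{-r}P_J\le400.\tag{10}$$

For each block, band, and group that meets $Z$, apply Lemma 5 to the members of that group in $Z$. There are $O(\ln^3N)$ resulting functions $\varphi$, each at most $N^{O(1)}2^{-J}e^{J/6}$. Since $J\ge\sqrt N$, their sum is at most $1$ for large $N$.

The server selects at most one triple of block, band, and group, with respective probabilities $\varphi$. It then calls each member $i\in Z$ of that group with probability $f_i(\pi_i)/\mathbb E[\varphi\mid\pi_i]$, where $0/0=0$. A called user receives the offer at a uniformly random $w$ in his band. Other lottery users receive nothing, and sure items are unchanged.

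Conditional on the cell and his own report, each user has exactly the same distribution of size and reward as in Step 2. The new mechanism is therefore BIC. It remains feasible and IR.

When a triple is selected, all called users finish within $2^{-r}P_J$. By Lemma 5 and (10), the expected maximum lottery time is at most
$$\sum_J\sum_g800\Bigl(1+16\,(2^{1-g}N)^{2/3}J^{-1/3}\Bigr)=O\bigl(\ln^2N+N^{2/3}J_0^{-1/3}\bigr)=O(\sqrt N).$$
Add (8), restore the unit $T=\mathrm{OPT}$, and average over cells. ∎

## Appendix H: Proof of Theorem 4

Theorem 1 and VCG give the upper bound. By Theorem 2, it suffices to prove a ratio of $\Omega(R)$ on (4) for large $N$ and $1\le R\le N$. Take $\ell_1=R/24$, so that $M\le2N$, and put $L=\lfloor N/2\rfloor$.

We average over a correlated distribution $\nu_L$ on profiles. Choose a uniformly random set of $L$ late users. Give the others independent uniform prompt types. Assign late types with probability proportional to $\prod_mK_m!$, where $K_m$ counts the users of late type $m$. This is the Pólya urn law. Define $\nu_{L-1}$ in the same way.

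Under $\nu_L$, given that $i$ is late and given the other types, his index is $m$ with probability
$$\frac{K_m^{-i}+1}{M+L-1},\tag{11}$$
where $K_m^{-i}$ excludes him. The law $\mu_i$ of the other types is the same under $\nu_L$ given that $i$ is late as under $\nu_{L-1}$ given that $i$ is prompt.

Choose $\Lambda$ to maximize the probability $p$ of $F=\{\Lambda\le|k|\le\Lambda+N\}$ under $\nu_{L-1}$. We may take $\Lambda$ in the support of $|k|$. Let $E=\{\Lambda\le|k|\le\Lambda+2N\}$.

Turning a prompt user into a late one raises $|k|$ by between $0$ and $N$. Covering $[\Lambda-N,\Lambda+2N]$ by three windows therefore gives $\nu_L(E)\le3p$.

Let $E_i$ be the event, determined by $\pi_{-i}$, that $E$ would hold if $i$ were late. Then $F$ implies every $E_i$, and $\mu_i(E_i)=\nu_L(E)$. Lemma 3(a) gives $\mathrm{OPT}\le32$ on $E$ under both distributions.

Consider a truthful mechanism with ratio $\alpha$. We may assume $\alpha\le R/1536$. Multiply (2) by $\mathbf 1_{E_i}$, integrate against $\mu_i$, and average over $i$.

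*Left side.* At each profile in $F$, some late user works with probability at most $32\alpha/\ell_1\le1/2$. By Lemma 3(b), the averaged left side is at least
$$\frac R{2(N-L+1)}\,\mathbb E_{\nu_{L-1}}\Bigl[\mathbf 1_F\sum_{i\ \mathrm{prompt}}\theta_is_i\Bigr]\ge\frac{Rp}4.$$

*Right side.* Let $m(i)$ be the index of a late user. By (11), the averaged right side is at most
$$3p\ell_1+\frac{M+L-1}L\,\mathbb E_{\nu_L}\Bigl[\mathbf 1_E\sum_{i\ \mathrm{late}}\frac{t_i\mathbf 1\{s_i>0\}}{K_{m(i)}}\Bigr].$$
The inner sum is at most $\sum_{\ell_m\le t_{\max}}\ell_m\le2t_{\max}$. Also $(M+L-1)/L\le6$. So the right side is at most $3p(\ell_1+384\alpha)$.

Comparing the two sides gives $R/4\le R/8+1152\alpha$, and hence $\alpha\ge R/9216$. ∎

## Appendix I: Proof of Theorem 5

*Tasks.* Put $\delta=1/\ln N$ and $\bar\theta=N^{-4}$. Let $\xi_1,\dots,\xi_N$ be independent, with $\Pr[\xi_i>x]=x^{-(1-\delta)/N}$ for $x\ge1$. Define
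$$a_i=\min\{2^{\lceil\log_2\xi_i\rceil},\ e^N/\bar\theta\}.$$
For each of the finitely many values of the vector $a$, create $D$ equal tasks whose total size is the probability of that value. User $i$ needs time $\min\{\theta_ia_i,t_i\}$ per unit of size.

A *base profile* has all $t_i=1$ and all $\theta_i\in[e^{-N}\bar\theta,\bar\theta]$. For such a profile, put
$$g=\prod_i\theta_i^{(1-\delta)/N},\qquad\omega=\frac{g\ln N}N,\qquad Q=\min_i\theta_i\xi_i.$$
Then $\Pr[Q>x]\le gx^{\delta-1}$, with equality for $x\ge\bar\theta$. Choose $D$ so that $2/D\le\omega$ on all base profiles.

*Bounds on the optimum.* For $c\le1$, assign the mass with $Q\le c$ to the user attaining the minimum. The hazard rate of $\theta_i\xi_i$ at $x$ is at most $1/(Nx)$, and $a_i\le2\xi_i$. Each user's time is therefore at most
$$\frac2N\int_0^cgx^{\delta-1}dx=2\omega c^\delta.$$
The remaining mass is at most $gc^{\delta-1}$. For $c=1$, divide it equally among the users. If instead one user's $t_i$ is lowered to $\mu\le1/N$, take $c=N\mu$ and give all of it to him. Either choice adds at most $\omega c^\delta$.

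Rounding to whole tasks gives each user at most one extra task of each kind that he shares. This adds at most $2c/D\le\omega c^\delta$. Thus, if one user has $t_i=\mu\le1$,
$$\mathrm{OPT}\le4\omega\min\{1,(N\mu)^\delta\}.\tag{12}$$

*Local work must be large.* Consider a truthful mechanism with ratio $\alpha\le N$. At a base profile, let $w_i$ be user $i$'s expected time on tasks with $\theta_ia_i<1$. Let $y$ be the expected total size of all other assignments. By (12), $y\le4\alpha N\omega$. Since every task is assigned,
$$\sum_iw_i+N^{-2}y\ge\mathbb E\min\{Q,N^{-2}\}\ge\int_{N^{-4}}^{N^{-2}}gx^{\delta-1}dx=N\omega(e^{-2}-e^{-4}).$$
For large $N$, it follows that
$$\sum_iw_i/\omega\ge N/10.\tag{13}$$

*Truthfulness limits local work.* Fix the other users' base types. Let $U(\theta,t)$ be user $i$'s expected payoff, and let $\bar\omega$ be the value of $\omega$ at $\theta_i=\bar\theta$.

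By truthfulness, $U$ is nonincreasing in both arguments. The envelope theorem [20] gives $-\theta\,\partial_\theta U(\theta,1)=w_i$ almost everywhere. It also shows that $-\mu\frac d{d\mu}U(\mu\bar\theta,\mu)$ is the user's expected time at that type, for almost every $\mu$. Lowering $\theta_i$ cannot increase the optimum, so (12) gives
$$\begin{aligned}\int_{e^{-N}\bar\theta}^{\bar\theta}w_i\frac{d\theta}\theta&=U(e^{-N}\bar\theta,1)-U(\bar\theta,1)\\&\le U(e^{-N}\bar\theta,e^{-N})-U(\bar\theta,1)\\&\le4\alpha\bar\omega\int_0^1\min\{1,(N\mu)^\delta\}\frac{d\mu}\mu=8\alpha\bar\omega\ln N.\end{aligned}$$

Throughout this range of $\theta_i$, we have $\omega\ge\bar\omega/e$. Draw the numbers $\ln\theta_i$ independently and uniformly from their base intervals, each of length $N$. Then $\mathbb E[w_i/\omega]\le8e\alpha\ln N/N$. Summing over users and comparing with (13) gives
$$\alpha\ge\frac N{80e\ln N}\ge\frac N{220\ln N}.\qquad∎$$
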